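\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\As}{\mathsf{A}}
\newcommand{\Bs}{\mathsf{B}}
\newcommand{\Cs}{\mathsf{C}}
\newcommand{\Ds}{\mathsf{D}}
\newcommand{\Es}{\mathsf{E}}
\newcommand{\Fs}{\mathsf{F}}
\newcommand{\Is}{\mathsf{I}}
\newcommand{\Qs}{\mathsf{Q}}
\newcommand{\Us}{\mathsf{U}}
\newcommand{\Vs}{\mathsf{V}}
\newcommand{\Ws}{\mathsf{W}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}

\begin{document}

\title{A Short Proof of the Simultaneous Decoding Theorem for Compute--Forward over Discrete Memoryless Channels}
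\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the compute--forward problem, the receiver of a multiple-access channel wants linear combinations of the users' codewords over a finite field $\Fq$. Lim, Feng, Pastore, Nazer, and Gastpar established an achievable rate region for discrete memoryless channels by decoding several combinations simultaneously. We give a short, self-contained proof of their theorem. It covers any number of users and combinations, any finite field, any product input distribution, and every point of the region whose rates are at most $\log q$, a bound that the definition of a code already imposes. Each codebook is a set of sequences with a common type and a common syndrome. It is drawn so that, over the random choice of code and messages, the transmitted sequences are exactly i.i.d.\ and independent of the parity-check matrix. Multicoding is then unnecessary, and so are the covering, Markov, and joint typicality lemmas for nested linear codes. The proof needs only the weak law of large numbers, counting, and one Gaussian elimination.
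\end{abstract}

\section{Introduction}\label{sec:intro}

K\"orner and Marton~\cite{KM} showed that two encoders sharing a parity-check matrix can convey the sum of their sources without conveying the sources themselves. Compute--forward, developed by Nazer and Gastpar~\cite{NG} for Gaussian networks, exploits linearity in the same way over a multiple-access channel (MAC). For discrete memoryless channels, Padakandla and Pradhan~\cite{PP} obtained computation rates for nonuniform inputs by multicoding, in which each encoder searches a part of a shared linear code for a typical word. Lim, Feng, Pastore, Nazer, and Gastpar analyzed simultaneous decoding of such codes, first for up to two linear combinations~\cite{Lim18} and then for any number~\cite[Theorem~1]{Lim19}. The latter theorem is also the starting point of their rate regions for continuous channels~\cite{Pastore}.

The proof in~\cite{Lim19}, the only one we know of the general theorem, has to control two kinds of dependence. Multicoding makes the transmitted words depend on the shared generator matrix, and hence on one another. Linearity makes the competing words depend on the transmitted ones. To handle both, the proof imports four lemmas from~\cite{Lim18} (Lemmas 7, 9, 11, and 12 there), among them a covering lemma and a Markov lemma for nested linear codes. It then proves a cardinality bound and a new joint typicality lemma, and finally eliminates the auxiliary rates.

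In this paper, we choose the codebooks so that the first kind of dependence never arises. We partition $\Fq^n$ into blocks of sequences with the same type and the same syndrome, and take one block as the codebook, with probability equal to its mass under the i.i.d.\ input distribution. A uniform word from this random block is exactly i.i.d., whatever the parity-check matrix may be. We can therefore condition on the transmitted words and the channel output while the matrix stays uniform. The second kind of dependence then reduces to the probability that certain entries of a uniform matrix are zero.

Several of the ideas come from earlier work. Csisz\'ar and K\"orner~\cite{CK} derive multiple-access codes from Slepian--Wolf source codes, and our blocks are a version of that reduction, in which restricting a bin to one type is a standard device. Fixing a bin index or hash value to define a channel code is also central to the methods of Yassaee, Aref, and Gohari~\cite{YAG} and of Muramatsu and Miyake~\cite{MM12,MM18}. On the source coding side, Lalitha et al.~\cite{Lalitha} compute several linear combinations from syndromes. For a common parity-check matrix they obtain one constraint per subspace, and they also treat nested matrices with decoding in stages. From~\cite{Lim19} itself we keep two algebraic ideas: grouping errors by their left nullspace, and row reduction after sorting the users. Our contribution is to show that, combined with the block construction, these two ideas suffice for the whole theorem. No result from these works is used without proof.

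Section~\ref{sec:problem} defines the problem and Section~\ref{sec:main} states the theorem. Section~\ref{sec:proof} proves it, with one short lemma proved in the Appendix. Section~\ref{sec:disc} compares the two proofs.

Our notation is close to that of~\cite{Lim19}. Logarithms are in base $2$, $[1:K]=\{1,\ldots,K\}$, and $\Kc=[1:K]$. Sequences in $\Fq^n$ are row vectors, and the type of a sequence is its empirical distribution. For a matrix $\Fs$, we write $\Fs_k$ for row $k$ and $\Fs(\Sc)$ for the submatrix of rows indexed by $\Sc$. Identity matrices are denoted by $\Is$, and random matrices are in boldface. A matrix with no rows counts as having full rank.

\section{Problem Statement}\label{sec:problem}

We use the model of~\cite{Lim19}. A discrete memoryless MAC has input alphabets $\mathcal{X}_1,\ldots,\mathcal{X}_K$, output alphabet $\mathcal{Y}$, and transition probabilities $p(y|x_1,\ldots,x_K)$. A coefficient matrix $\As\in\Fq^{L\times K}$ with $L\le K$ is given. A code of length $n$ and rates $R_1,\ldots,R_K\ge0$ has the following parts.
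\begin{itemize}
\item Encoder $k$ assigns to each of $\lceil 2^{nR_k}\rceil$ messages $m_k$ a word $u_k^n(m_k)\in\Fq^n$ and a channel input $x_k^n(m_k)\in\mathcal{X}_k^n$. The map $m_k\mapsto u_k^n(m_k)$ must be injective.
\item The decoder maps each output sequence $y^n$ to a matrix in $\Fq^{L\times n}$.
\end{itemize}
Let the messages $M_1,\ldots,M_K$ be independent and uniform, and let $\Ub$ be the $K\times n$ matrix with rows $u_k^n(M_k)$. An error occurs if the decoder's output differs from $\As\Ub$. A rate tuple is \emph{achievable} for $\As$ if there are codes with these rates whose error probability tends to zero as $n\to\infty$.

\begin{remark}\label{rem:logq}
An injective encoder exists if and only if $R_k\le\log q$. The problem is therefore posed for rate tuples in $[0,\log q]^K$.
\end{remark}

\section{Main Results}\label{sec:main}

Fix probability mass functions (pmfs) $p_1,\ldots,p_K$ on $\Fq$ and maps $x_k\colon\Fq\to\mathcal{X}_k$, and let
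\begin{equation}\label{eq:pmf}
(U_1,\ldots,U_K,Y)\sim p\bigl(y\,|\,x_1(u_1),\ldots,x_K(u_K)\bigr)\prod_{k\in\Kc}p_k(u_k).
\end{equation}
Write $U(\Tc)=(U_k:k\in\Tc)$, and $W_\Fs=\Fs\,[U_1\ \cdots\ U_K]^{\mathsf T}$ for any matrix $\Fs$ with $K$ columns.

\begin{theorem}[Lim, Feng, Pastore, Nazer, and Gastpar~\cite{Lim19}]\label{thm:main}
For any such pmfs and maps, a tuple in $[0,\log q]^K$ is achievable for $\As$ whenever it belongs to
\begin{equation}\label{eq:region}
\mathscr{R}_{\mathrm{joint}}=\bigcup_{\Bs}\bigcap_{\Cs}\bigcup_{\Sc}\bigcap_{\Tc}
\Bigl\{(R_1,\ldots,R_K)\in\mathbb{R}_+^K:\ \sum_{k\in\Tc}R_k<H(U(\Tc))-H(W_\Bs|Y,W_{\Cs\Bs})\Bigr\}.
\end{equation}
The indices take the following values, which we call admissible:
\begin{enumerate}
\item $\Bs\in\Fq^{L_\Bs\times K}$ has rank $L_\Bs$, where $1\le L_\Bs\le K$, and its row span contains that of $\As$;
\item $\Cs\in\Fq^{L_\Cs\times L_\Bs}$ has rank $L_\Cs$, where $0\le L_\Cs<L_\Bs$;
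\item $\Sc\subseteq[1:L_\Bs]$ has $L_\Bs-L_\Cs$ elements, and
\begin{equation}\label{eq:S}
\rank\begin{bmatrix}\Cs\\ \Is(\Sc)\end{bmatrix}=L_\Bs;
\end{equation}
\item $\Tc\subseteq\Kc$ has $L_\Bs-L_\Cs$ elements, and
\begin{equation}\label{eq:T}
\rank\begin{bmatrix}\Bs(\Sc)\\ \Is(\Kc\setminus\Tc)\end{bmatrix}=K.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:active}
Condition~\eqref{eq:T} says that the columns of $\Bs(\Sc)$ indexed by $\Tc$ are linearly independent. Call user $k$ \emph{active} if column $k$ of $\Bs$ is nonzero. Then every admissible $\Tc$ consists of active users. Conversely, suppose that entry $(j,k)$ of $\Bs$ is nonzero. For $\Cs=\Is([1:L_\Bs]\setminus\{j\})$, the only admissible $\Sc$ is $\{j\}$, and $\Tc=\{k\}$ is admissible for it.
\end{remark}

\begin{remark}
The bound $R_k\le\log q$ is left implicit in~\cite{Lim19}. For active users it follows from~\eqref{eq:region} with $\Tc=\{k\}$. The inequalities in~\eqref{eq:region} do not involve the other users, and for them the bound is necessary by Remark~\ref{rem:logq}.
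\end{remark}

As noted in~\cite{Lim19}, the theorem extends to finitely many receivers, each with its own output and coefficient matrix, by intersecting their regions for common $p_k$ and $x_k$. Our proof gives this extension too; see Remark~\ref{rem:multi}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix a rate tuple as in the theorem. Choose $\Bs$, and a set $\Sc_\Cs$ for each admissible $\Cs$, so that the inequalities in~\eqref{eq:region} hold. Put $h_\Cs=H(W_\Bs|Y,W_{\Cs\Bs})$. The inequalities are strict and finite in number, and the $U_k$ are independent. Hence there is an $\epsilon>0$ such that
\begin{equation}\label{eq:slack}
\sum_{k\in\Tc}\bigl(H(U_k)-R_k-2\epsilon\bigr)\ge h_\Cs+2\epsilon
\end{equation}
for every admissible $\Cs$ and every $\Tc$ admissible for $\Sc_\Cs$. For an active user, define the codebook size and the syndrome length by
\begin{equation}\label{eq:sk}
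N_k=\lceil2^{nR_k}\rceil,\qquad
s_k=\left\lceil\frac{n(H(U_k)-R_k-2\epsilon)}{\log q}\right\rceil .
\end{equation}
Clearly $s_k\le n$. Also $s_k>0$, since $\Tc=\{k\}$ occurs in~\eqref{eq:slack} by Remark~\ref{rem:active}. For an inactive user, set $N_k=1$ and $s_k=0$; its messages will be added at the end. Write $p_k^n$ for the $n$-fold product of $p_k$.

\medskip
\noindent\textbf{Codebook generation.}
Draw $\Hb$ uniformly from $\Fq^{n\times n}$, and let $\Hb^{(k)}$ consist of its first $s_k$ columns. For user $k$, group the sequences $u^n\in\Fq^n$ according to their type and their syndrome $u^n\Hb^{(k)}$. By any fixed rule, cut each group into \emph{blocks} of $N_k$ sequences, leaving at most one \emph{short} block with fewer than $N_k$. The blocks, including the short ones, partition $\Fq^n$. Given $\Hb$, and independently for each $k$, select one block as the codebook $\Cc_k$, choosing block $\Cc$ with probability $p_k^n(\Cc)$.

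\medskip
\noindent\textbf{Encoding.}
Independently of the others, user $k$ takes $U_k^n$ uniformly from $\Cc_k$ and sends $x_k(U_{ki})$ at time $i$. If $\Cc_k$ is not short, this is an injective encoder for $N_k$ equally likely messages. Let $\Ub$ have rows $U_1^n,\ldots,U_K^n$.

All sequences in a block have the same type, and so the same probability under $p_k^n$. Thus, if $\Cc$ is the block containing $u^n$,
\begin{equation}\label{eq:key}
\Prob\{U_k^n=u^n\mid\Hb\}=\frac{p_k^n(\Cc)}{|\Cc|}=p_k^n(u^n).
\end{equation}
The users are independent given $\Hb$, and the channel is memoryless. It follows that \emph{$(\Ub,Y^n)$ consists of $n$ i.i.d.\ copies of~\eqref{eq:pmf} and is independent of $\Hb$.}

\medskip
\noindent\textbf{Decoding.}
For $\Ws\in\Fq^{L_\Bs\times n}$ with columns $w_1,\ldots,w_n$, call $(\Ws,y^n)$ \emph{typical} if
\begin{equation}\label{eq:typ}
\prod_{i=1}^n p_{W_\Bs|Y,W_{\Cs\Bs}}(w_i\,|\,y_i,\Cs w_i)\ge2^{-n(h_\Cs+\epsilon)}
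\quad\text{for every admissible }\Cs.
\end{equation}
(A factor is taken to be zero if its conditioning event has probability zero.) Define the subspace
\[
\Lambda=\{\Es\in\Fq^{K\times n}:\ \Es_k\Hb^{(k)}=\mathbf{0}\text{ for all }k\in\Kc\}.
\]
The words of each codebook share a syndrome, so the coset $\Ub+\Lambda$ is determined by $\Hb$ and the codebooks and is known to the decoder. If exactly one $\Ws\in\Bs(\Ub+\Lambda)$ makes $(\Ws,Y^n)$ typical, the decoder outputs $\As'\Ws$, where $\As'$ is the matrix with $\As=\As'\Bs$. Otherwise it outputs zero.

\medskip
\noindent\textbf{Analysis of the probability of error.}
Consider the events
\begin{align*}
\Ec_1&=\{\Cc_k\text{ is short for some }k\},\\
\Ec_2&=\{(\Bs\Ub,Y^n)\text{ is not typical}\},\\
\Ec_3&=\{(\Bs\Ub+\Ds,Y^n)\text{ is typical for some nonzero }\Ds\in\Bs\Lambda\}.
\end{align*}
If none occurs, each $\Cc_k$ has $N_k$ words and the decoder outputs $\As'\Bs\Ub=\As\Ub$.

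Only active users can have short blocks. There are at most $(n+1)^q$ types and $q^{s_k}$ syndromes. So, for every value of $\Hb$, the short blocks of user $k$ together contain at most
\[
(n+1)^q\,q^{s_k}(N_k-1)\le q(n+1)^q\,2^{n(H(U_k)-2\epsilon)}
\]
sequences. Splitting these sequences according to whether their probability exceeds $2^{-n(H(U_k)-\epsilon)}$ gives
\begin{equation}\label{eq:short}
\Prob\{\Cc_k\text{ is short}\}\le\Prob\bigl\{p_k^n(U_k^n)>2^{-n(H(U_k)-\epsilon)}\bigr\}+q(n+1)^q\,2^{-n\epsilon}.
\end{equation}
By the weak law of large numbers, $\Prob(\Ec_1)\to0$. The same law gives $\Prob(\Ec_2)\to0$, because at $(\Bs\Ub,Y^n)$ the negative logarithms of the factors in~\eqref{eq:typ} are i.i.d.\ with mean $h_\Cs$.

For $\Ec_3$ we use the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:pivot}
Let $\Fs\in\Fq^{r\times K}$ and $\Vs\in\Fq^{r\times n}$ be fixed matrices of rank $r$. There is a set $\Tc\subseteq\Kc$ indexing $r$ linearly independent columns of $\Fs$ such that
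\[
\Prob\{\Vs\in\Fs\Lambda\}\le q^{-\sum_{k\in\Tc}s_k}.
\]
\end{lemma}

To each nonzero $\Ds\in\Fq^{L_\Bs\times n}$, assign a matrix $\Cs$ whose rows form a basis of the left nullspace of $\Ds$. This $\Cs$ is admissible; write $\Sc=\Sc_\Cs$. Since $\Cs\Ds=\mathbf{0}$, multiplying $\Ds$ by the invertible matrix in~\eqref{eq:S} shows that $\rank\Ds(\Sc)=\rank\Ds=L_\Bs-L_\Cs=|\Sc|$. We may thus apply Lemma~\ref{lem:pivot} with $\Fs=\Bs(\Sc)$ and $\Vs=\Ds(\Sc)$. The resulting $\Tc$ is admissible for $\Sc$ by Remark~\ref{rem:active}, so \eqref{eq:slack} and~\eqref{eq:sk} yield
\begin{equation}\label{eq:one}
\Prob\{\Ds\in\Bs\Lambda\}\le\Prob\{\Ds(\Sc)\in\Bs(\Sc)\Lambda\}\le q^{-\sum_{k\in\Tc}s_k}\le2^{-n(h_\Cs+2\epsilon)}.
\end{equation}

Now condition on $(\Ub,Y^n)=(\Us,y^n)$. By independence, $\Hb$ remains uniform and~\eqref{eq:one} still holds. As $\Ds$ ranges over the matrices assigned to a given $\Cs$, the candidates $\Ws=\Bs\Us+\Ds$ all have the same value of $\Cs\Ws$. Their products in~\eqref{eq:typ} for this $\Cs$ therefore have the same conditioning and sum to at most one. Hence at most $2^{n(h_\Cs+\epsilon)}$ of these candidates are typical with $y^n$. By the union bound,
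\begin{equation}\label{eq:union}
\Prob(\Ec_3\mid\Ub=\Us,Y^n=y^n)\le\sum_{\Cs}2^{n(h_\Cs+\epsilon)}\,2^{-n(h_\Cs+2\epsilon)}=\sum_\Cs2^{-n\epsilon}.
\end{equation}
The number of admissible $\Cs$ does not depend on $n$, so $\Prob(\Ec_3)\to0$.

We have shown that $\eta_n=\Prob(\Ec_1\cup\Ec_2\cup\Ec_3)\to0$. Fix a realization of $(\Hb,\Cc_1,\ldots,\Cc_K)$ given which this union has probability at most $\eta_n$. The realization determines whether $\Ec_1$ occurs, so no codebook is short once $\eta_n<1$. This gives a deterministic code with $N_k$ messages for user $k$, injective encoders, and error probability at most $\eta_n$.

Finally, give each inactive user $\lceil2^{nR_k}\rceil\le q^n$ messages. Label them by any distinct words of $\Fq^n$, and let all of them use that user's single channel input. The distribution of $Y^n$ is unchanged. So is $\As\Ub$, since column $k$ of $\As=\As'\Bs$ is zero. This proves the theorem. \hfill$\blacksquare$

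\begin{remark}\label{rem:multi}
With finitely many receivers, each has its own matrix $\Bs$. Choose one $\epsilon$ that satisfies~\eqref{eq:slack} for all of them, and call a user active if it is active for at least one. The encoders depend on $\Bs$ in no other way. Bounding $\Ec_2$ and $\Ec_3$ for each receiver as above, and adding the bounds before fixing the realization, proves the extension mentioned in Section~\ref{sec:main}.
\end{remark}

\section{Discussions}\label{sec:disc}

The proof gives each term of~\eqref{eq:region} a direct meaning. By signaling at rate $R_k$, user $k$ can afford a syndrome of about $H(U_k)-R_k$ bits per symbol that the decoder knows in advance. At most about $2^{nh_\Cs}$ typical candidates agree with the truth on exactly the combinations spanned by $\Cs\Bs$. Each of them must pass $\sum_{k\in\Tc}s_k$ independent parity checks, where $\Tc$ is a set of pivots of $\Bs(\Sc)$.

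Compared with~\cite{Lim19}, the count of leftover sequences in~\eqref{eq:short} replaces the covering lemma, and it holds for every parity-check matrix. Identity~\eqref{eq:key} replaces the Markov lemma. It also removes the conditioning on the encoders' selected indices, so the joint typicality lemma gives way to the count in~\eqref{eq:union}. The row reduction behind the cardinality bound survives as Lemma~\ref{lem:pivot}.

In both proofs, the codebooks of the active users are subsets of cosets of nested linear codes. The random ensembles differ, however. We do not analyze the multicoding ensemble of~\cite{Lim19}, and our assignment of messages to codewords has no linear structure. Theorem~\ref{thm:main} requires neither, since it concerns linear combinations of codewords under arbitrary injective encoders.

\appendices
\section{Proof of Lemma~\ref{lem:pivot}}

The elimination step is the parity-check counterpart of the one in the proof of~\cite[Lemma~1]{Lim19}. Renumber the users so that $s_1\le\cdots\le s_K$. Choose an invertible $\Qs$ such that $\Qs\Fs$ is in row echelon form, with the pivot of row $j$ in column $t_j$. The columns indexed by $\Tc=\{t_1,\ldots,t_r\}$ are linearly independent in $\Qs\Fs$, and hence in $\Fs$.

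Suppose that $\Vs=\Fs\Es$ for some $\Es\in\Lambda$. Row $j$ of $\Qs\Vs\Hb=(\Qs\Fs)(\Es\Hb)$ is a linear combination of the rows $\Es_k\Hb$ with $k\ge t_j$. Each of these begins with $s_k\ge s_{t_j}$ zeros. Thus, for every $j$, the first $s_{t_j}$ entries of row $j$ of $\Qs\Vs\Hb$ vanish. Since the fixed matrix $\Qs\Vs$ has full row rank, $\Qs\Vs\Hb$ is uniform on $\Fq^{r\times n}$. These $\sum_{k\in\Tc}s_k$ specified entries therefore all vanish with probability $q^{-\sum_{k\in\Tc}s_k}$. \hfill$\blacksquare$

\end{document}
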